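# Optimization with Nested Random Truncations: Hidden Convexity and Polynomial-Time Solution on Multitrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many systems, the random bound that truncates a decision is itself the outcome of other truncated decisions. We study acyclic networks of such decisions with independent noise at the nodes, a bounded scalar on each arc, and convex costs and constraints. If there is at most one directed path between any two nodes, the nonconvex problem of choosing all thresholds has the value of a convex program, whatever the depth. The optimal cost then inherits convexity, submodularity, and $L^\natural$-convexity. Under smoothness and nondegeneracy conditions, stationary points are globally optimal. Under a Lipschitz condition, we compute a solution with expected additive error $\varepsilon$. The number of samples and single-node convex minimizations is polynomial in the network size, the scale of the data, and $1/\varepsilon$. The algorithm also solves general convex control problems on these networks when each node sees only its upstream history. The graph condition is exact: on every other acyclic graph the equivalence fails for some data, and coupled copies of the graph give an NP-hard problem. We apply the results to planned lead times in assembly networks and to item-by-item inventory control with shared costs.

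## 1. Introduction

Operations models often have a manager commit to a target and then receive that target cut off by a random bound. Chen, Gao, and Pang (2018), hereafter CGP, studied the minimization of $E[f(u\wedge\Xi)]$ for convex $f$. This objective need not be convex in $u$. CGP proved that, when $\Xi$ has independent components, the problem still has the value of a convex program and preserves several structural properties. They named efficient algorithms as an open direction.

In their formulation the bounds are exogenous, but in practice truncations are often nested. A supplier cannot ship more than its own suppliers delivered. An assembly cannot start before its subassemblies finish, and these have planned dates of their own. Such a system is an acyclic network in which node $k$ has a threshold $u_k$ and produces

$$V_k=\big(u_k\vee L_k(V_{\mathrm{pa}(k)},\Xi_k)\big)\wedge R_k(V_{\mathrm{pa}(k)},\Xi_k),\tag{1}$$

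where $\mathrm{pa}(k)$ is the set of its parents. The planning problem is

$$\tau^*=\inf_u\varphi(u),\qquad \varphi(u)=\sum_k E\big[f_k(V_{\mathrm{pa}(k)},\Xi_k)+g_k(V_k)\big].\tag{2}$$

Each threshold now changes the distributions of the bounds below it, and nodes with a common ancestor face dependent bounds. Ordinary dynamic programming needs a state variable for every arc that crosses a cut. We determine the networks on which problem (2) is nevertheless convex in disguise, and we solve it on those networks.

### 1.1. Related Literature

Three streams of work bear on this question.

The first concerns truncated decisions. Feng and Shanthikumar (2018) convexify supply functions by passing to their means. Chen and Gao (2019) allow positively dependent bounds under an additional supermodularity assumption. Chen, He, Hu, and Ye (2022) give globally convergent stochastic gradient methods for one layer of truncations. Fatkhullin, He, and Hu (2024) analyze such methods when a convexifying change of variables exists. Chen, Hu, and Zhao (2024) establish global convergence of policy optimization in sequential models where a single controller sees the whole state. None of these treats branching networks of nested truncations.

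The second is team theory. Our convex program has partially nested information in the sense of Ho and Chu (1972), so its convexity is classical (Yüksel and Saldi 2017). So is the idea that stationarity certifies optimality in a convex team (Radner 1962). The closest structural result is due to Nayyar and Lessard (2014). They find sufficient statistics for linear-quadratic-Gaussian control on graphs whose transitive reduction is a multitree. Their class permits shortcut arcs, which Theorem 5 shows that ours cannot. For influence diagrams, local updates and message passing generally guarantee only local optimality (Lauritzen and Nilsson 2001, Liu and Ihler 2012). The general problem is NP-hard even at bounded treewidth (Mauá et al. 2012).

The third concerns planned lead times. Serial systems reduce to dynamic programming (Gong et al. 1994). For assembly systems, Yano (1987) analyzes two levels and Axsäter (2005) gives an approximate decomposition. Atan et al. (2016) and Jansen et al. (2019) develop newsvendor-type equations for configure-to-order systems. We know of no earlier polynomial-time guarantee for assembly networks of arbitrary depth.

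### 1.2. Our Contribution

A *multitree* is an acyclic graph with at most one directed path from any node to any other. In-trees, out-trees, complete bipartite layers, and butterfly networks are multitrees, so depth, degree, and treewidth are all unrestricted. For convex data, independent noise, and bounded scalar arcs, we prove the following.

1. On a multitree, problem (2) has the value of a convex program and preserves convexity, submodularity, and $L^\natural$-convexity (Theorems 1 and 2).
2. Its stationary points are globally optimal if the data are Lipschitz, the costs-to-go are differentiable, the outputs are interior, and each threshold sometimes binds (Theorem 3).
3. If no node amplifies a perturbation on any one arc, an additive $\varepsilon$-optimum is computable with polynomially many samples and single-node convex minimizations (Theorem 4). This holds for general convex node decisions as well as for thresholds.
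4. On every other acyclic graph, the equivalence and the preservation of convexity can fail, and coupled copies of the graph give an NP-hard problem (Theorem 5).

The main device is an exact optimization over all descendants of one node, which uses only functions of one variable. After smoothing, this step does at least as well as a block coordinate step in the infinite-dimensional convex program. That comparison yields a convergence rate that is polynomial in the depth.

We borrow forward and backward messages from Pearl (1988) and separable value approximations from Powell et al. (2004). We also use Moreau smoothing and the style of analysis that Richtárik and Takáč (2014) give for randomized block descent.

Section 2 presents the structural results and Section 3 the computational ones. Sections 4 and 5 give applications, and Section 6 concludes.

We write $\wedge$ and $\vee$ for componentwise minimum and maximum, and $\mathbf 1$ for an all-ones vector. The arcs entering and leaving node $k$ form the sets $\mathrm{in}(k)$ and $\mathrm{out}(k)$. A *sink* is a node with no leaving arcs. Every node counts as its own ancestor and descendant, and $\mathrm{De}(k)$ is the set of descendants of $k$.

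## 2. Transformation Technique and Preservation Properties

### 2.1. Transformation

We work in a model more general than (2). Let $\mathcal G$ be an acyclic graph with $N$ nodes, $m\ge1$ arcs, and no parallel arcs. Arc $e$ carries a number in a compact interval $I_e$. Node $k$ has a random vector $\Xi_k$. It receives inputs $y=(y_e)_{e\in\mathrm{in}(k)}$, chooses outputs $z=(z_e)_{e\in\mathrm{out}(k)}$, and pays $F_k(y,z,\Xi_k)$. The value $+\infty$ encodes constraints.

**Assumption 1.** (a) The vectors $\Xi_k$ are independent.

(b) Each $F_k$ is Borel. For each $\xi$, it is convex and lower semicontinuous in $(y,z)$ on the product of the intervals.

(c) For every $(y,\xi)$, some $z$ makes $F_k$ finite. Moreover, $|F_k|\le B$ wherever it is finite.

A *truncation network* is the following special case. A sink pays $f_k(y,\xi)$, and we set $g_k=0$ there. Any other node sends one common value

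$$v\in[L_k(y,\xi),R_k(y,\xi)]\subseteq I_k$$

along all its arcs, which share the interval $I_k$. It pays $f_k(y,\xi)+g_k(v)$. The functions $f_k(\cdot,\xi)$, $g_k$, $L_k(\cdot,\xi)$, and $-R_k(\cdot,\xi)$ are convex and continuous. Thresholds $u_k\in I_k$ then define (1) and (2).

Let $\mathcal F_k$ be the $\sigma$-field generated by the noises at the ancestors of $k$. An *informed policy* is a family of random variables $Z_e\in I_e$ such that $Z_{\mathrm{out}(k)}$ is $\mathcal F_k$-measurable for every $k$. The transformed problem is

$$\pi^*=\inf_{Z\text{ informed}}J(Z),\qquad J(Z)=\sum_kE\big[F_k(Z_{\mathrm{in}(k)},Z_{\mathrm{out}(k)},\Xi_k)\big].\tag{3}$$

This is a convex program. Its variables, however, are functions of entire upstream histories.

Given continuous convex functions $\hat Q_e$ for $e\in\mathrm{out}(k)$, define

$$\hat W_k(y,\xi)=\min_z\Big\{F_k(y,z,\xi)+\sum_{e\in\mathrm{out}(k)}\hat Q_e(z_e)\Big\}.\tag{4}$$

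A *separable rule* for node $k$ is a Borel function of $(y,\xi)$ that attains this minimum. A *separable policy* uses such a rule at every node.

These rules exist by Brown and Purves (1973, Corollary 1). That result concerns a Borel function on a Borel set with compact sections. If the function is lower semicontinuous on each section, it has a Borel minimum value and a Borel minimizer. Taking $\hat Q_e=0$ gives a policy of cost at most $NB$, so $|\pi^*|\le NB$.

In a truncation network, let $u_k$ minimize the convex function $g_k+\sum_{e\in\mathrm{out}(k)}\hat Q_e$ over $I_k$. Its minimum over any subinterval $[L,R]$ is attained at $(u_k\vee L)\wedge R$. Hence the threshold rule (1) is a separable rule. This is the two-sided form of Lemma 1 of CGP.

For an informed policy $Z$ and an arc $e\in\mathrm{in}(k)$, put

$$\bar Q_e(t)=E\big[\hat W_k(t,Z_{\mathrm{in}(k)\setminus e},\Xi_k)\big].\tag{5}$$

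The function $\hat W_k$ is bounded, and it is convex and lower semicontinuous in $y$. It is therefore continuous in each single coordinate, so $\bar Q_e$ is convex and continuous. We may thus run (4) and (5) backward from the sinks with $\hat Q_e=\bar Q_e$. We call the resulting functions $Q_e$ and $W_k$ the *messages* of $Z$.

**Lemma 1.** *Let $\mathcal G$ be a multitree, and let Assumption 1 hold.*

(a) *Each $k\in\mathrm{De}(r)\setminus\{r\}$ has exactly one entering arc with tail in $\mathrm{De}(r)$, and these are all the arcs with tail in $\mathrm{De}(r)$.*

(b) *Distinct parents of a node have no common ancestor. Hence, for $e=(j,k)$ and any informed $Z$, the pair $(Z_{\mathrm{in}(k)\setminus e},\Xi_k)$ is independent of $\mathcal F_j$.*

**Proof.** Two such arcs in (a), or a common ancestor in (b), would give two paths that have the same endpoints and different last arcs. By acyclicity, an arc with tail in $\mathrm{De}(r)$ has its head in $\mathrm{De}(r)\setminus\{r\}$. The independence follows from Assumption 1(a). Q.E.D.

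Let $A(r)$ be the set of arcs with tail in $\mathrm{De}(r)$. To *update $Z$ at $r$* with functions $(\hat Q_e)_{e\in A(r)}$ means to give every node of $\mathrm{De}(r)$ a separable rule for these functions. The random variables on arcs outside $A(r)$ are kept.

**Lemma 2.** *Under the hypotheses of Lemma 1, let $Z$ be informed with finite cost, and let $\hat Z$ be its update at $r$. Let $\omega_e$ be the maximum minus the minimum of $\bar Q_e-\hat Q_e$. Every informed $Z'$ that agrees with $Z$ outside $A(r)$ satisfies*

$$J(\hat Z)\le J(Z')+\sum_{e\in A(r)}\omega_e .$$

**Proof.** We may assume $J(Z')<\infty$. For $k\in\mathrm{De}(r)$, define

$$\Delta_k(Z')=F_k(Z'_{\mathrm{in}(k)},Z'_{\mathrm{out}(k)},\Xi_k)+\sum_{e\in\mathrm{out}(k)}\hat Q_e(Z'_e)-\hat W_k(Z'_{\mathrm{in}(k)},\Xi_k)\ge0 .$$

Suppose $k\ne r$, and let $e$ be its unique entering arc in $A(r)$. The other inputs of $k$ are those of $Z$. By Lemma 1(b),

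$$E[\hat W_k(Z'_{\mathrm{in}(k)},\Xi_k)]=E[\bar Q_e(Z'_e)].$$

Summing over $\mathrm{De}(r)$ gives

$$J(Z')=c+\sum_{k\in\mathrm{De}(r)}E[\Delta_k(Z')]+\sum_{e\in A(r)}E\big[(\bar Q_e-\hat Q_e)(Z'_e)\big].$$

Here $c$ is $E[\hat W_r(Z_{\mathrm{in}(r)},\Xi_r)]$ plus the cost of $Z$ at the nodes outside $\mathrm{De}(r)$, so it does not depend on $Z'$. The same identity holds for $\hat Z$, and $\Delta_k(\hat Z)=0$. Subtracting the two identities proves the claim. Q.E.D.

**Theorem 1 (Equivalent Transformation).** *Let $\mathcal G$ be a multitree, and let Assumption 1 hold. For every informed policy, some separable policy costs no more. In a truncation network it can be taken to be a threshold policy, and hence $\tau^*=\pi^*$.*

**Proof.** Start from an informed policy of finite cost. Update once at each node, in any order, using the messages of the current policy. In a truncation network, use threshold rules. All $\omega_e$ vanish, so Lemma 2 with $Z'$ equal to the current policy shows that the cost never rises.

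An update at $r$ changes neither the inputs nor the outputs of a node outside $\mathrm{De}(r)$. A node that follows a separable rule therefore follows one after every later update. At the end, all nodes do. Finally, threshold policies are informed, so $\pi^*\le\tau^*$. Q.E.D.

**Remark 1.** A layer of nodes with $R_k=\Xi_k$ feeding one sink gives the bounded, continuous, jointly convex case of Theorem 1 of CGP. The benchmark $\pi^*$ does not let a node observe other branches. Such information can have value even at depth one (CGP, Remark 2).

### 2.2. Preservation of Structural Properties

Let the costs and intervals depend on a parameter $x\in X\subseteq\mathbb R^p$, while the noises do not. Extend $F_k(x,y,z,\xi)$ by $+\infty$ when $x\notin X$ or an arc value lies outside its interval. Let $g(x)$ be the infimum of the cost over separable policies, or over thresholds in a truncation network. Set $g=+\infty$ outside $X$.

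A function $h$ is $L^\natural$-convex if, for all $w,w'$ and $\lambda\ge0$,

$$h(w)+h(w')\ge h((w+\lambda\mathbf 1)\wedge w')+h(w\vee(w'-\lambda\mathbf 1)).$$

The case $\lambda=0$ is submodularity.

**Theorem 2 (Preservation).** *Let $\mathcal G$ be a multitree, and let Assumption 1 hold for each $x\in X$. If every $F_k(\cdot,\cdot,\cdot,\xi)$ is convex, then $g$ is convex. The same statement holds for submodularity and for $L^\natural$-convexity.*

**Proof.** By Theorem 1, $g(x)$ is the value of (3). Take informed policies $Z$ and $Z'$ of finite cost at $x$ and $x'$. Their convex combinations are informed. So are $(Z+\lambda\mathbf 1)\wedge Z'$ and $Z\vee(Z'-\lambda\mathbf 1)$, because these operations act arc by arc.

Apply the defining inequality to each $F_k$ at each outcome, take expectations, and sum over $k$. The finiteness of the result shows that the combined policies are feasible at the combined parameters. Now take the infimum over $Z$ and $Z'$. Q.E.D.

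### 2.3. Global Optimality of Stationary Points

Fix thresholds $u$ in a truncation network. Replace $V_k$ by a constant $t$, and let all other nodes keep their thresholds. The *cost-to-go* $C_k(t)$ is $g_k(t)$ plus the resulting expected cost at the strict descendants of $k$. Call $u$ *stationary* if $\varphi$ has no negative directional derivative along a positive or negative coordinate direction.

**Theorem 3 (Stationary Points).** *Consider a truncation network on a multitree that satisfies Assumption 1. Let $f_k,g_k,L_k,R_k$ be Lipschitz, uniformly in $\xi$. Suppose that $u$ is stationary and that each node $k$ other than a sink satisfies the following conditions:*

(i) *$V_k$ lies in the interior of $I_k$ almost surely;*

(ii) *either $L_k\equiv R_k$, or $P(L_k<u_k<R_k)>0$;*

(iii) *$C_k$ is differentiable in the interior of $I_k$.*

*Then $\varphi(u)=\tau^*$.*

The proof is in Appendix A. Condition (ii) excludes the plateaus on which a threshold never binds.

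## 3. Computation

Let $H>0$ bound the lengths of the intervals. We also require that a node can absorb a change in its inputs without amplifying it on any one arc.

**Assumption 2.** There is $G>0$ with the following property. If $F_k(y,z,\xi)<\infty$ and $y'$ is another input vector, then some $z'$ satisfies

$$\|z'-z\|_\infty\le\|y'-y\|_1,\qquad F_k(y',z',\xi)\le F_k(y,z,\xi)+G\|y'-y\|_1 .$$

A truncation network satisfies Assumption 2 if, in the $\ell_1$ norm, $L_k$ and $R_k$ are 1-Lipschitz and $f_k$ and $g_k$ are $G/2$-Lipschitz. To see this, project $v$ onto its new interval. Sums, minima, maxima, and yields in $[0,1]$ all give 1-Lipschitz bounds.

The algorithm accesses the distributions only through samples. A *local minimization* exactly minimizes, over a box, the sum of $F_k(\cdot,\cdot,\xi)$ or $g_k$ and a separable convex piecewise quadratic function. It returns the value and a minimizer chosen by a fixed Borel rule. For polyhedral data this is a convex quadratic program.

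**Theorem 4 (Polynomial-Time Solution).** *Let $\mathcal G$ be a multitree, and let Assumptions 1 and 2 hold. For every $\varepsilon>0$, a randomized algorithm returns a separable policy whose cost, averaged over the algorithm's randomness, is at most $\pi^*+\varepsilon$. The number of samples, local minimizations, and arithmetic operations is polynomial in $N$, $GH/\varepsilon$, and $\log(1+B/\varepsilon)$. In a truncation network it returns thresholds $u$ with $E[\varphi(u)]\le\tau^*+\varepsilon$.*

**Proof.** Set

$$\delta=\frac{\varepsilon}{2mN^2G^2},\qquad \gamma=\min\Big\{1,\frac{\varepsilon\delta}{4mH^2}\Big\},\qquad \eta=\frac{\gamma\varepsilon}{8N^2}.$$

*Step 1: Smoothing.* Let each node pay to act on a fictitious input $w$:

$$F_k^\delta(y,z,\xi)=\min_w\Big\{F_k(w,z,\xi)+\frac{\|w-y\|_2^2}{2\delta}\Big\},$$

where $w$ ranges over the input intervals. These costs satisfy Assumption 1 with a larger bound. Their total $J^\delta$ satisfies $J^\delta\le J$.

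For a policy $Z$ with $J^\delta(Z)<\infty$, let $w_e$ be the minimizing fictitious input on arc $e$, and let $\rho_e=w_e-Z_e$. Then

$$J^\delta(Z)=\sum_kE[F_k(w_{\mathrm{in}(k)},Z_{\mathrm{out}(k)},\Xi_k)]+\sum_e\frac{E[\rho_e^2]}{2\delta}.\tag{6}$$

*Step 2: Sampled updates.* Put

$$\Lambda=\max\{NG,H/\delta\},\qquad \nu=\lceil4\Lambda H/\eta\rceil,\qquad M=\nu^2(\nu+1).$$

To update at $r$, in either the original or the smoothed network, process the arcs of $A(r)$ backward. For $e\in\mathrm{in}(k)\cap A(r)$, draw $M$ fresh samples of $(Z_{\mathrm{in}(k)\setminus e},\Xi_k)$ by simulating the current policy. Evaluate the sample mean of

$$\hat W_k(t,\cdot)-\hat W_k(\min I_e,\cdot)$$

at $\nu+1$ equally spaced points $t$ of $I_e$. Let $\hat Q_e$ be the piecewise linear interpolant, which is convex.

All these functions are $\Lambda$-Lipschitz. In the smoothed network, $\hat W_k$ is $(H/\delta)$-Lipschitz in each input. In the original network, Assumption 2 bounds its Lipschitz constant by $G$ plus the sum of the constants on $\mathrm{out}(k)$. By Lemma 1(a) and induction, this is at most $G|\mathrm{De}(k)|$.

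Condition on all earlier draws. The error at each grid point has mean zero and variance at most $\Lambda^2H^2/M$. The expected largest grid error is therefore at most $\Lambda H\sqrt{(\nu+1)/M}=\Lambda H/\nu$. Interpolation adds at most $\Lambda H/\nu$. Hence $E[\omega_e]\le4\Lambda H/\nu\le\eta$.

Since $|A(r)|<N$, Lemma 2 shows that a sampled update is, in expectation, within $N\eta$ of the best informed change on $A(r)$.

*Step 3: Some update makes progress.* Let $Z^*$ be any informed policy with $J(Z^*)<\infty$. Obtain $Z^r$ from $Z$ by replacing $Z_{\mathrm{out}(r)}$ with $(1-\gamma)Z_{\mathrm{out}(r)}+\gamma Z^*_{\mathrm{out}(r)}$ and keeping all other random variables. This policy is informed and agrees with $Z$ outside $A(r)$.

To bound $J^\delta(Z^r)$, give node $r$ the fictitious input $(1-\gamma)w_{\mathrm{in}(r)}+\gamma Z^*_{\mathrm{in}(r)}$, and keep the other fictitious inputs. Now add the changes in (6) over all choices of $r$.

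By convexity, the changes in the first sum of (6) total at most $\gamma$ times the difference between $J(Z^*)$ and that sum. Each residual $\rho_e$ changes for exactly two choices of $r$. It changes by $\gamma(Z_e^*-w_e)$ when $r$ is the head of $e$, and by $-\gamma(Z_e^*-Z_e)$ when $r$ is the tail. These two changes sum to $-\gamma\rho_e$, and each is at most $\gamma H$ in absolute value. The two changes in $\rho_e^2/(2\delta)$ thus total at most

$$-\frac{\gamma\rho_e^2}{\delta}+\frac{\gamma^2H^2}{\delta}\le-\gamma\frac{\rho_e^2}{2\delta}+\frac{\gamma^2H^2}{\delta}.$$

Consequently,

$$\sum_r\big[J^\delta(Z^r)-J^\delta(Z)\big]\le\gamma\big[J(Z^*)-J^\delta(Z)\big]+\frac{\gamma^2mH^2}{\delta}.\tag{7}$$

The policies $Z^*$ and $Z^r$ appear only in the analysis. The algorithm never computes them.

*Step 4: Convergence.* Start from a separable policy of the original network with all $\hat Q_e=0$. Perform

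$$n_0=\lceil(N/\gamma)\ln(1+8NB/\varepsilon)\rceil$$

sampled updates in the smoothed network, each at a uniformly random node.

Let $a_s$ be the expected value of $J^\delta-\pi^*$ after $s$ updates, so that $a_0\le2NB$. Combine Step 2 with (7), and let $J(Z^*)$ tend to $\pi^*$. This gives

$$a_{s+1}\le\Big(1-\frac\gamma N\Big)a_s+\frac{\gamma^2mH^2}{N\delta}+N\eta .$$

Therefore,

$$a_{n_0}\le2NBe^{-\gamma n_0/N}+\frac{\gamma mH^2}{\delta}+\frac{N^2\eta}{\gamma}\le\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon8 .$$

*Step 5: Return to the original network.* From the resulting policy $Z$, construct $\tilde Z$ in topological order. At node $k$, let $d_k=\|\tilde Z_{\mathrm{in}(k)}-w_{\mathrm{in}(k)}\|_1$. Choose $\tilde Z_{\mathrm{out}(k)}$ to minimize $F_k(\tilde Z_{\mathrm{in}(k)},\cdot,\Xi_k)$ within $\ell_\infty$ distance $d_k$ of $Z_{\mathrm{out}(k)}$.

The policy $\tilde Z$ is informed. By Assumption 2, node $k$ pays at most $F_k(w_{\mathrm{in}(k)},Z_{\mathrm{out}(k)},\Xi_k)+Gd_k$. Moreover,

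$$d_k\le\sum_{e=(j,k)}\big(|\rho_e|+d_j\big).$$

When we unroll this recursion, Lemma 1(b) ensures that no arc is counted twice. Hence $d_k\le\sum_e|\rho_e|$, where the sum is over all arcs, and

$$J(\tilde Z)-J^\delta(Z)\le\sum_eE\Big[NG|\rho_e|-\frac{\rho_e^2}{2\delta}\Big]\le\frac{mN^2G^2\delta}{2}=\frac\varepsilon4 .$$

Finally, starting from $\tilde Z$, perform one sampled update at each node of the original network. Any separable rules for the computed functions may be used here, including threshold rules in a truncation network. As in Theorem 1, the result is separable. These updates raise the expected cost by at most $N^2\eta\le\varepsilon/8$. The errors of Steps 4 and 5 add up to at most $\varepsilon$.

Each policy used above can be simulated with $O(N)$ local minimizations. In the last sweep, the nodes not yet updated are closed under taking ancestors, so their outputs are still those of $\tilde Z$. Since $m\le N^2$, the quantities $n_0$, $\nu$, and $M$ are polynomial in the stated parameters. Q.E.D.

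A single pair of reconvergent paths is enough to destroy the equivalence, and many such pairs make the problem hard.

**Theorem 5 (Necessity of the Graph Condition).** *Let $\mathcal G$ be any acyclic graph that is not a multitree.*

(a) *There is a truncation network on $\mathcal G$, with data jointly convex in a scalar parameter and satisfying Assumptions 1 and 2, whose optimal threshold cost is not convex in that parameter. At one parameter value, $\tau^*>\pi^*$ and $\varphi$ has a local minimum that is not global.*

(b) *Consider truncation networks made of disjoint copies of $\mathcal G$ and one more sink that receives one arc from each copy. Finding thresholds within $1/2$ of $\tau^*$ is NP-hard. This holds with two-point noises, explicit convex piecewise quadratic costs, and Assumptions 1 and 2 satisfied with $B,G,H$ polynomial in $N$.*

The proof is in Appendix A. If $\mathcal G$ were a multitree, the networks in (b) would be multitrees too, and Theorem 4 would apply.

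## 4. Planned Lead Times in Assembly Networks

Consider a project network that is a multitree without isolated nodes. Every assembly tree is of this kind. Arc $(i,k)$ has a duration $T_{ik}\in[0,\bar T]$, and the durations are independent. A node $k$ other than a sink has a planned date $u_k$ and actually starts at

$$S_k=u_k\vee\max_{i\in\mathrm{pa}(k)}(S_i+T_{ik}),$$

with $S_k=u_k$ if it has no parents.

A sink $l$ is an end product with due date $d_l$. It is completed at $Y_l=\max_{i\in\mathrm{pa}(l)}(S_i+T_{il})$ and delivered at $Y_l\vee d_l$. Each strict ancestor $i$ of $l$ incurs a holding cost at rate $h_{il}\ge0$ from its actual start until that delivery. Lateness costs $p_l\ge0$ per unit of time. Thus

$$\varphi(u)=\sum_lE\Big[\sum_ih_{il}(Y_l\vee d_l-S_i)+p_l(Y_l-d_l)^+\Big].$$

The terms $-h_{il}E[S_i]$ are concave in $u$, and $\varphi$ is not convex in general. A family of *windows* consists of intervals $[a,b_k]$ with $b_k\ge b_i+\bar T$ for every arc $(i,k)$ whose head is not a sink. The windows may be as long as desired.

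**Theorem 6.** (a) *Fix windows. The best plan within them is optimal among all policies that choose each start time within its window from the upstream history. Its cost is $L^\natural$-convex in the due dates.*

(b) *Let $\kappa$ be the sum of all cost rates, and let $U$ bound $|a|$, $|b_k|$, $|d_l|$, and $\bar T$. A plan whose expected excess cost over that best plan is at most $\varepsilon$ can be computed. The number of samples, convex quadratic programs, and arithmetic operations is polynomial in $N$ and $\kappa U/\varepsilon$.*

(c) *Suppose the durations have densities. Let $\nabla\varphi(u)=0$, and let each node with a planned date and a parent wait for that date with positive probability. Then $u$ minimizes $\varphi$ over all plans, without windows.*

**Proof.** Let $\Xi_k$ collect the durations of the arcs entering $k$. At a node other than a sink, take

$$L_k=\max_i(y_i+T_{ik}),\qquad R_k=b_k,\qquad f_k=0,\qquad g_k(v)=-v\sum_lh_{kl},$$

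with $L_k=a$ if there are no parents. At a sink, take

$$f_l=\Big(p_l+\sum_ih_{il}\Big)\Big(d_l\vee\max_i(y_i+T_{il})\Big)-p_ld_l.$$

This is a polyhedral truncation network with $G=O(\kappa)$, $H=O(U)$, and $B=O(\kappa U)$. Its constraints are bounds on coordinates and on differences of coordinates. Its costs are linear functions and nonnegative multiples of maxima of shifted coordinates. The data are therefore $L^\natural$-convex jointly with the due dates. Theorems 1, 2, and 4 give (a) and (b).

For (c), take any other plan $u'$. Choose windows that contain both plans in their interiors and satisfy $b_k>b_i+\bar T$. Conditions (i) and (ii) of Theorem 3 then hold. Also,

$$C_k(t)=g_k(t)+\sum_{(k,j)\in\mathrm{out}(k)}E[\Phi_{kj}(t+T_{kj})],$$

where $\Phi_{kj}(s)$ is the expected cost on $\mathrm{De}(j)$ when arc $(k,j)$ finishes at time $s$. Each $\Phi_{kj}$ is Lipschitz, and its convolution with a density is differentiable. Hence (iii) holds, and $\varphi(u)\le\varphi(u')$. Q.E.D.

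Under the conditions of part (c), the first-order equations used to set planned lead times are thus sufficient for global optimality at every depth.

## 5. Multi-Item Inventory Control with Shared Costs

A firm manages $n$ items over $T$ periods, starting from given inventories $x_{i1}$. The demands $D_{it}$ and supply capacities $K_{it}$ are all independent and lie in $[0,U]$. An order $q_{it}\ge0$ immediately delivers $o_{it}=q_{it}\wedge K_{it}$. The stock becomes $y_{it}=x_{it}+o_{it}$, and $x_{i,t+1}=y_{it}-D_{it}$. The cost in period $t$ is

$$\sum_i\big[c_{it}o_{it}+h_{it}(y_{it})\big]+\Gamma_t(y_{1t},\dots,y_{nt})+\Gamma'_t(o_{1t},\dots,o_{nt}).$$

Here $h_{it}$ is the expected holding and backlog cost. The functions $\Gamma_t$ and $\Gamma_t'$ can represent warehouse overflow and overtime. All three are convex and $\kappa$-Lipschitz in the $\ell_1$ norm, and $|c_{it}|\le\kappa$.

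An *item-by-item policy* bases the orders of each item on that item's own history. The shared costs couple the choices of these policies. The Lagrangian relaxations usually applied to weakly coupled problems (Adelman and Mersereau 2008) give bounds and heuristics. Here we can optimize over the whole item-by-item class.

**Theorem 7.** (a) *The infimum of the cost over item-by-item policies is unchanged if each order may depend only on the item, the period, and that item's current inventory. If all $\Gamma_t'$ vanish, base-stock policies with levels $u_{it}$ suffice.*

(b) *A policy of this form, with expected excess cost at most $\varepsilon$ over that infimum, can be computed. The number of samples, local minimizations, and arithmetic operations is polynomial in $n$, $T$, and $\kappa U/\varepsilon$.*

**Proof.** Create a node $(i,t)$ with input $y_{i,t-1}$ and noise $(D_{i,t-1},K_{it})$. For $t=1$, use the given $x_{i1}$ in place of $y_{i0}-D_{i0}$. The node chooses $o_{it}\in[0,K_{it}]$. It sends $y_{it}$ to $(i,t+1)$ when $t<T$, and to a sink with cost $\Gamma_t$. It sends $o_{it}$ to a separate sink with cost $\Gamma_t'$.

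This graph is a multitree. Use the interval $[x_{i1}-(t-1)U,\,x_{i1}+tU]$ for $y_{it}$ and $[0,U]$ for $o_{it}$. Assumption 2 holds with $G=\kappa$, because a node can keep $o_{it}$ fixed when its input changes. After subtracting constants, Assumption 1 holds with $B=O(nT\kappa U)$.

Every item-by-item policy is informed. Conversely, a separable rule minimizes over $[0,K_{it}]$ a convex function of $o_{it}$ that depends on the input and noise only through $x_{it}$. We may therefore choose it as $q_{it}(x_{it})\wedge K_{it}$, where $q_{it}(x_{it})$ minimizes that function over $[0,U]$. This rule needs no advance knowledge of $K_{it}$.

If all $\Gamma_t'$ vanish, delete their sinks. What remains is a truncation network with $L=x_{it}$ and $R=x_{it}+K_{it}$, and its thresholds are base-stock levels. Theorems 1 and 4 complete the proof. Q.E.D.

## 6. Conclusion

With independent noise and convex data, the equivalence found by CGP extends to nested truncations for all instances precisely when the network is a multitree. On such networks, and under Assumption 2, the infinite-dimensional convex program can be solved to additive accuracy by passing functions of one variable along the arcs.

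Our guarantee is polynomial in $1/\varepsilon$ rather than in $\log(1/\varepsilon)$, and we have not tried to reduce its large exponents. Unlike CGP, we do not treat integer decisions or hard constraints that link different branches. The optimal sample complexity, and the tractability of networks with only a few reconvergent paths, remain open.

## Appendix A. Proofs

### Proof of Theorem 3

Let $Z$ be the policy defined by $u$, with messages $Q_e$ and $W_k$. Set $C_l=0$ for each sink $l$.

*Step 1: The costs-to-go.* The cost at a strict descendant of $k$ is a function of $V_k$ and of the noises and side inputs along the unique path to that descendant. By Lemma 1, these noises and side inputs are independent of $\mathcal F_k$ and unaffected by $V_k$. As a function of $u_k$, the objective is therefore a constant plus $E[C_k(V_k)]$. For the same reason,

$$C_k(t)=g_k(t)+\sum_{e=(k,l)}E\big[f_l(t,Z_{\mathrm{in}(l)\setminus e},\Xi_l)+C_l(V_l^t)\big],\tag{A.1}$$

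where $V_l^t$ is the output of $l$ when $e$ carries $t$. Backward induction shows that each $C_k$ is Lipschitz.

Suppose $L_k\not\equiv R_k$. By (ii), $u_k$ is interior. The right and left derivatives of $\varphi$ in $u_k$ are

$$C_k'(u_k)P(L_k\le u_k<R_k)\quad\text{and}\quad C_k'(u_k)P(L_k<u_k\le R_k).$$

Both probabilities are positive, so stationarity gives $C_k'(u_k)=0$.

*Step 2: The thresholds attain the minima defining the messages.* We claim that $C_k=g_k+\sum_{e\in\mathrm{out}(k)}Q_e$ and that rule (1) attains the minimum defining $W_k$ for every $(y,\xi)$. Both claims are trivial at sinks.

If they hold at the children of $k$, the bracket in (A.1) equals $W_l$. This gives the formula for $C_k$, which is therefore convex. Either $L_k\equiv R_k$, or $u_k$ minimizes $C_k$ by Step 1. In both cases rule (1) attains the minimum, which completes the induction.

It follows that $W_k$ is Lipschitz, uniformly in $\xi$, and so is each $Q_e$. A differentiable sum of convex functions has differentiable summands. By (iii), each $Q_e$ is differentiable in the interior of $I_e$.

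*Step 3: A certificate of optimality.* At an interior input $y$, let $s_k(y,\xi)$ be the least-norm subgradient of $W_k(\cdot,\xi)$. It is bounded and Borel. For $e=(j,k)$, let $\sigma_e$ be the $e$th component of $s_k(Z_{\mathrm{in}(k)},\Xi_k)$, which is defined almost surely by (i).

For interior $t$, the expectation of the $e$th component of $s_k(t,Z_{\mathrm{in}(k)\setminus e},\Xi_k)$ is a subgradient of $Q_e$ at $t$. It must therefore equal $Q_e'(t)$. By Lemma 1(b),

$$E[\sigma_e\mid\mathcal F_j]=Q_e'(Z_e).\tag{A.2}$$

By Step 2 and the subgradient inequality, the pair $(Z_{\mathrm{in}(k)},Z_{\mathrm{out}(k)})$ minimizes

$$F_k(y,z,\Xi_k)+\sum_{e\in\mathrm{out}(k)}Q_e(z_e)-\sum_{e\in\mathrm{in}(k)}\sigma_ey_e$$

over $(y,z)$. Let $Z'$ be informed with finite cost. Move from this pair toward the corresponding pair of $Z'$, use the convexity of $F_k$, and let the step tend to zero. Writing $F_k(Z)$ for the realized cost at $k$, we obtain

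$$F_k(Z')-F_k(Z)\ge\sum_{e\in\mathrm{in}(k)}\sigma_e(Z_e'-Z_e)-\sum_{e\in\mathrm{out}(k)}Q_e'(Z_e)(Z_e'-Z_e).$$

Take expectations and sum over $k$. For $e=(j,k)$, the difference $Z_e'-Z_e$ is $\mathcal F_j$-measurable, so the two terms belonging to $e$ cancel by (A.2). Hence $J(Z')\ge J(Z)$, and $\varphi(u)=\pi^*=\tau^*$. Q.E.D.

### Proof of Theorem 5

Choose two distinct paths with common endpoints and the least total length. They share no interior node, since splitting at such a node would give a shorter pair. Let them run from $a$ to $d$. At least one has an interior node, because there are no parallel arcs. Let $b$ be the last interior node on that path, and let $b'$ precede $d$ on the other path.

Let all intervals be $[0,2]$, and let $\Xi$ be uniform on $\{1,2\}$. Using $L=R$, make $a$ output $\Xi$, and make every interior node of the two paths other than $b$ copy its predecessor on its path. Node $b$ has $L=0$, and its $R$ is its input along the path. All remaining nodes that are not sinks output a constant. With $u=u_b$, we then have

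$$V_b=u\wedge\Xi,\qquad V_{b'}=\Xi.$$

Only node $d$ has a cost.

(a) Take $f_d=(y_b-2y_{b'}+x)^2$ for $x\in[2,3]$. Then

$$\varphi(u)=\begin{cases}(u-3+x)^2+1,&0\le u\le1,\\[2pt] \tfrac12\big[(x-1)^2+(u-4+x)^2\big],&1\le u\le2.\end{cases}$$

Hence $\tau^*(x)=\min\{1,(x-1)^2/2\}$. Its values at $x=2,5/2,3$ are $1/2,1,1$, so it is not convex.

At $x=5/2$, the point $u=3/2$ is a local minimum with value $9/8>1$. At the same parameter, let $b$ output $0$ when $\Xi=1$ and $3/2$ when $\Xi=2$. This informed policy costs $1/8<\tau^*$.

(b) Let $\mathcal H$ be a simple graph on $n$ vertices, with independence number $\alpha$. Take $n$ independent copies of the construction. In each copy, set

$$f_d=n\big[(y_b-8y_{b'}+25/2)^2-65/4\big].$$

Its expectation is $n\psi(u)$, where

$$\psi(u)=\begin{cases}u^2+u,&0\le u\le1,\\[2pt] \tfrac12(2-u)(5-u),&1\le u\le2.\end{cases}$$

Thus $\psi(0)=\psi(2)=0$, and $\psi(u)\ge\mathrm{dist}(u,\{0,2\})$.

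The additional sink receives the output $y_i$ of node $b$ in copy $i$. It pays

$$\sum_{\{i,j\}\in\mathcal H}(y_i+y_j-2)^+-\frac23\sum_iy_i .$$

Its expected cost is $n$-Lipschitz in each $u_i$. Rounding every $u_i$ to the nearer of $0$ and $2$ therefore does not increase the total cost.

After rounding, let $S=\{i:u_i=2\}$. The total cost is the number of edges of $\mathcal H$ inside $S$, minus $|S|$. Deleting an endpoint of such an edge does not increase this quantity, so its minimum is $-\alpha$. The quantity is an integer, so any thresholds within $1/2$ of $\tau^*$ round to a set of cost exactly $-\alpha$. Computing $\alpha$ is NP-hard. The constants $B$, $G$, and $H$ are polynomial in $n$. Q.E.D.
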